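# Choosing the Partition in the Minimum-Weight Bibranching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let D = (V, A) be a digraph with n vertices, m arcs and nonnegative arc weights, and let β(S) be the minimum weight of a bibranching with respect to S ⊆ V. We study β as a function of S. Given vertex costs c and a size k, we find a set S of size k minimizing β(S) + c(S) in time O(n′(m + n log n)), where n′ = min{k, n − k}. This is the bound that Keijsper and Pendavingh obtained for a single prescribed S. We also prove an exchange theorem for bibranchings with different partitions. It shows that β is supermodular, so in a strongly connected digraph β + c can also be maximized in polynomial time, if the size of S is free. Finally, the minimization problem with costs and free size is equivalent, by linear-size reductions, to the weighted matching forest problem.

## 1. INTRODUCTION

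Let D = (V, A) be a loopless digraph with n ≥ 2 vertices and m arcs, and let w: A → ℤ₊. For S ⊆ V, write T = V∖S. Following Schrijver [15], call B ⊆ A a *bibranching for S* if, in (V, B), every vertex of S reaches T and every vertex of T is reached from S. Let β(S) be the least weight of a bibranching for S, with β(S) = ∞ if there is none.

The evaluation of β at one set is well understood. Schrijver [15] gave a min–max relation and proved polynomial solvability. Keijsper and Pendavingh [10] gave a primal-dual algorithm with running time O(min{|S|, |T|}(m + n log n)), and Babenko [1] gave a scaling algorithm. Takazawa [18] and Murota and Takazawa [13] placed the problem in discrete convex analysis. In all this work S is part of the input.

It does not seem to have been asked how β depends on S, or whether the best and the worst S can be found. Our main problem is the following.

> *Given:* D, w, a cost function c: V → ℤ, and an integer k with 0 < k < n.
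>
> *Find:* a set S of size k and a bibranching B for S minimizing w(B) + c(S).

Denote the minimum by b_k. For k = 1 and c = 0, this is the minimum spanning arborescence problem with a free root. Large costs of either sign force vertices to a chosen side, so the problem includes that of [10], as well as partly prescribed partitions.

**Theorem 1.** *The value b_k, and an optimal pair (S, B) if b_k is finite, can be found in time O(n′(m + n log n)), where n′ = min{k, n − k}. All values of k together take time O(n(m + n log n)). The k for which b_k is finite form an interval, on which b_k is convex.*

The second result compares bibranchings for different partitions.

**Theorem 2.** *Let S, S′ ⊆ V, and let B₁ and B₂ be bibranchings for S ∩ S′ and S ∪ S′, respectively. Then there are bibranchings B for S and B′ for S′ whose incidence vectors satisfy χ(B) + χ(B′) ≤ χ(B₁) + χ(B₂). Hence*

β(S) + β(S′) ≤ β(S ∩ S′) + β(S ∪ S′).

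*If D is strongly connected, β + c can be maximized over the nonempty proper subsets of V in strongly polynomial time.*

For unit weights and a symmetric connected digraph, this inequality is the submodularity of the size of a maximum matching across a cut, proved by Sæther and Telle [14].

Supermodularity does not explain Theorem 1, since minimizing a supermodular function includes the maximum cut problem. Nor does β have the exchange property behind the greedy methods of discrete convex analysis. On a directed 4-cycle with unit weights, its only minimizers are the two pairs of opposite vertices.

Keijsper and Pendavingh noted an analogy between bibranchings and the matching forests of Giles [9], but saw no direct reduction between them. Király and Yokoi [11] later reduced the problem with fixed S to perfect matching forests, by way of mixed edge covers. Once S may vary, there are direct reductions both ways.

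**Theorem 3.** *Minimizing β(S) + c(S) over all S ⊆ V reduces in linear time to finding a minimum-weight perfect matching forest. Conversely, finding a maximum-weight matching forest reduces in linear time to minimizing β(S) + c(S) over all S.*

In particular, our problem contains weighted matching in nonbipartite graphs. Two natural strengthenings of the algorithmic results are impossible unless P = NP.

**Theorem 4.** *The following problems are NP-hard, even for unit weights:*

(a) *maximizing β(S) subject to |S| = k in a strongly connected digraph;*

(b) *minimizing β(S) subject to |S ∩ Vᵢ| = kᵢ for all classes Vᵢ of a partition of V given in the input.*

Theorem 1 is proved in Sections 2 and 3, and the other theorems in Sections 4, 5 and 6.

We end this section with a decomposition used throughout. An arc set F *drains* X ⊆ V if every nonempty subset of X is left by an arc of F. Equivalently, F contains a path from each vertex of X to V∖X. Similarly, F *feeds* X if every nonempty subset of X is entered by an arc of F. Thus a bibranching for S is a set that drains S and feeds T.

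Let f⁺(X) and f⁻(X) be the least weights of a set draining X and of a set feeding X, respectively (∞ if there is none). For a matching M, let V(M) be the set of vertices it covers.

**Lemma 1.** *Every bibranching for S contains disjoint sets M, F⁺, F⁻ such that M is a matching of S–T arcs, F⁺ drains S∖V(M), and F⁻ feeds T∖V(M). The union of any three such sets, disjoint or not, is a bibranching for S. Hence*

β(S) = min { w(M) + f⁺(S∖V(M)) + f⁻(T∖V(M)) | M a matching of S–T arcs }.  (1)

*Proof.* Let B be a bibranching, and measure paths in B by their number of arcs. Let each v ∈ S *pick* the first arc of a shortest path from v to T. Let each v ∈ T pick the last arc of a shortest path from S to v. The arcs picked twice form a matching M of S–T arcs. Let F⁺ and F⁻ be the picks of S∖V(M) and T∖V(M), respectively. A nonempty U ⊆ S∖V(M) is left by the pick of a vertex of U nearest to T. The argument for F⁻ is symmetric.

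Conversely, a nonempty subset of S is left by an arc of M if it meets V(M), and by an arc of F⁺ otherwise. Subsets of T are treated likewise. ∎

## 2. ALGORITHM

The algorithm has three phases. Phase 1 represents f⁺ and f⁻, on all subsets of V at once, by two laminar families. Phase 2 turns these families into an undirected graph G on O(n) vertices. Phase 3 runs a matching algorithm on G, in which each augmentation increases |S| by one.

Put ‖c‖ = Σ_v |c(v)| and Ω = w(A) + 2‖c‖ + 1.

**Phase 1.** Add a vertex r to D, with an arc (v, r) of weight Ω for each v ∈ V. Run the contraction phase of the branching algorithm [2, 4]. In the form given as Phase 1 of [10], applied to the partition (V, {r}), it produces a laminar family 𝓛 on V containing all singletons, a function y: 𝓛 → ℤ₊, and an arc e(U) leaving each U ∈ 𝓛. These have the following properties.

(P1) For every arc a, Σ{y(U) | a leaves U} ≤ w(a). Equality holds for the arcs e(U).

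(P2) If U ∈ 𝓛 is not a singleton, the arcs e(C) of its children C join these children in one directed cycle.

(P3) Following the arcs e(U) from one maximal member of 𝓛 to the next always leads to r.

Here the *children* of U are the maximal members of 𝓛 properly contained in U. For X ⊆ V, define

h(X) = Σ{y(U) | U ∈ 𝓛, U ⊆ X}.

It is known that one sequence of contractions can serve every choice of root (cf. [7]). The usual expansion argument also works for sets of roots, as we now verify.

**Claim 1.** *If f⁺(X) is finite, then h(X) = f⁺(X). Otherwise h(X) ≥ Ω.*

*Proof.* Since Ω > w(A), it suffices to show that h(X) is the least weight of a set draining X in the extended digraph. By (P1), every such set has weight at least h(X).

For the converse, regard V ∪ {r} as a further set, whose children are {r} and the maximal members of 𝓛. We prove the following for W in 𝓛 ∪ {{r}, V ∪ {r}}, by induction on |W|:

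> For each X ⊆ V with W ⊄ X, some arc set of weight at most h(X ∩ W) contains a path from every vertex of W to W∖X.

This is trivial for singletons. Otherwise, consider the children C of W. If C ⊄ X, take the set given by induction. If C ⊆ X, let u be the tail of e(C). Apply induction to C with C∖{u} in place of X, and add e(C). The members of 𝓛 left by e(C) are exactly those that lie in C and contain u. So the weight used for C is at most h(C∖{u}) + w(e(C)) = h(C).

The total weight is at most Σ_C h(X ∩ C) = h(X ∩ W). By (P2) or (P3), following the arcs e(C) from a child contained in X leads to a child not contained in X. This gives the required paths. Taking W = V ∪ {r} proves the claim. ∎

By adding sets with y-value zero, we arrange that V ∈ 𝓛 and that every member other than a singleton has exactly two children. This does not change h. Denote the result by 𝓛⁺, y⁺, h⁺. The same procedure on the reverse of D gives 𝓛⁻, y⁻, h⁻, representing f⁻.

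**Phase 2.** With either pair (𝓛, y) we associate a graph Γ. Its vertices are

- the members of 𝓛, where {v} is identified with v;
- two vertices U′ and p_U for each nonsingleton U ∈ 𝓛;
- one more vertex p₀.

For each nonsingleton U there is an edge UU′ of weight 0, and for each child C of U there are edges CU′ and Cp_U of weight y(C). Finally, an edge of weight y(V) joins the member V of 𝓛 to p₀.

The n vertices p_U and p₀ are the *ports*. The vertices U and U′, for nonsingleton U, are the *inner* vertices.

**Claim 2.** *Let X ⊆ V. Consider the matchings of Γ that cover all inner vertices and, among the vertices of D, exactly those in X. Each of them covers exactly |X| ports, and their minimum weight is h(X).*

*Proof.* The graph Γ is bipartite, with 𝓛 as one colour class. Such a matching covers |X| + n − 1 vertices of this class. In the other class it covers the n − 1 vertices U′, and therefore |X| ports.

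Let U ∈ 𝓛 with U ⊆ X. All 2|U| − 1 members of 𝓛 contained in U are covered. There are only 2|U| − 2 vertices W′ and p_W with W ⊆ U. The only edges from these members to other vertices are the edges of weight y(U) at U, so one of those is used. Hence the weight is at least h(X).

To attain h(X), treat each nonsingleton U as follows. If both children lie in X, match one to U′ and the other to p_U. Otherwise match U to U′, and match the child lying in X, if there is one, to p_U. If X = V, also match V to p₀. ∎

Construct G as follows.

1. Take the graphs Γ⁺ and Γ⁻ of the two families, sharing only the vertices of D.
2. For each v ∈ V, add c(v) to the weights of the edges of Γ⁺ at v.
3. For each arc a = (u, v) of D, add an edge uv of weight w(a) + c(u).
4. Attach a new pendant vertex to each port of Γ⁻, by an edge of weight 0.

Let Z consist of the n ports of Γ⁺ and the n pendant vertices. For 0 ≤ k ≤ n, call a matching of G *k-admissible* if it covers every vertex outside Z and exactly 2k vertices of Z. Let γ_k be the least weight of such a matching.

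**Claim 3.** *For 0 ≤ k ≤ n,*

γ_k = min { c(S) + w(M) + h⁺(S∖V(M)) + h⁻(T∖V(M)) },  (2)

*where |S| = k and M is a matching of S–T arcs. If b_k is finite, then γ_k = b_k ≤ w(A) + ‖c‖. Otherwise γ_k > w(A) + ‖c‖.*

*Proof.* Let N be a matching covering all vertices outside Z. Let O and I be the sets of vertices of D matched within Γ⁺ and Γ⁻, respectively. Let M be the set of arcs whose edges from step 3 lie in N. Then O, I and V(M) partition V. Define S as O together with the tails of M, so that T consists of I and the heads of M.

By Claim 2, N covers |O| ports of Γ⁺. Exactly |I| ports of Γ⁻ are matched within Γ⁻, and the other n − |I| are matched to pendant vertices. So the number of covered vertices of Z is

|O| + n − |I| = 2|O| + 2|M| = 2|S|.

Again by Claim 2, the weight of N is at least the expression in (2). Conversely, every pair (S, M) arises from a matching whose weight equals that expression. This proves (2).

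Compare (2) with (1), using Claim 1. A term of (2) for which both corresponding f-values are finite is unchanged when h is replaced by f. Every other term is at least Ω − ‖c‖ > w(A) + ‖c‖. Since a finite b_k is at most w(A) + ‖c‖, the remaining assertions follow. ∎

The convexity in Theorem 1 now follows. Let N and N′ be optimal (k − 1)-admissible and (k + 1)-admissible matchings. Since |N′| > |N|, some component P of N △ N′ is an N-augmenting path, and its ends lie in Z. Both N △ P and N′ △ P are k-admissible, so

2γ_k ≤ γ_{k−1} + γ_{k+1}.

In particular, the k with γ_k ≤ w(A) + ‖c‖ form an interval.

**Phase 3.** We use Edmonds' primal-dual matching algorithm [3], in the following standard form (see [6], with signs reversed). It maintains a matching N, a potential π on the vertices, and numbers z(Q) ≥ 0 on odd vertex sets Q called blossoms, such that:

(P4) For every edge xx′, the number π(x) + π(x′) − Σ{z(Q) | x, x′ ∈ Q} is at most the weight of xx′. Equality holds for edges of N.

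(P5) Every blossom Q contains (|Q| − 1)/2 edges of N.

A *search* grows alternating trees from all exposed vertices. Each dual step raises π by some δ ≥ 0 at all exposed vertices, and by at most δ elsewhere. Unless N has maximum cardinality, the search ends by augmenting N along one path.

We start with no blossoms, and with the 0-admissible matching that Claim 2 gives for X = ∅ in Γ⁺ and X = V in Γ⁻. For U ∈ 𝓛⁻, put d(U) = Σ{y⁻(W) | W ∈ 𝓛⁻, W ⊇ U}, and let L = ‖c‖ + max_U d(U). On Γ⁻, set

π(U) = d(U) − L,  π(U′) = π(p_U) = L − d(U),  π(p₀) = L.

Set π = 0 on the inner vertices of Γ⁺, and π = −L on Z.

Equality in (P4) holds on all edges of Γ⁻ and on the edges UU′ of Γ⁺, and hence on the initial matching. The inequality holds on the remaining edges, because π(v) ≤ −‖c‖ for v ∈ V and π ≤ L on the ports of Γ⁻. Phase 3 consists of k searches from this starting point.

**Claim 4.** *After k ≤ n searches, N is a k-admissible matching of minimum weight.*

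*Proof.* By Claim 3, G has an n-admissible matching, which is perfect. So each search augments. An augmentation keeps covered vertices covered and covers two more vertices of Z. Hence N is k-admissible.

For any k-admissible N′, property (P4) shows that the weight of N′ is at least

Σ{π(x) | N′ covers x} − Σ_Q z(Q)(|Q| − 1)/2.

For N′ = N there is equality, by (P4) and (P5). Both matchings leave exactly 2n − 2k vertices exposed, all in Z. The potential was initially constant on Z, and the vertices exposed by N have been exposed throughout. They therefore have the largest potential in Z. So the displayed bound is smallest for N′ = N. ∎

If γ_k > w(A) + ‖c‖, the problem is infeasible. Otherwise, read off S, M, O and I from N as in Claim 3. Add to M a minimum-weight set draining O and a minimum-weight set feeding I. By Lemma 1 and Claim 3, the result is an optimal solution.

## 3. COMPLEXITY

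We count arithmetic operations and comparisons at unit cost. Reversing all arcs and negating c interchanges the roles of S and T, and changes the objective by a constant. So we may assume that k = n′.

With the implementation of Gabow, Galil, Spencer and Tarjan [7], Phase 1 takes O(m + n log n) time, including the construction of 𝓛 as a forest and of y (see [10, Section 3]). The graph G has 8n − 4 vertices and m + O(n) edges. It and the starting point of Phase 3 are built in linear time.

Gabow [6] showed that one search of Edmonds' algorithm on a graph with p vertices and q edges can be done in O(q + p log p) time. Thus Phase 3 takes O(k(m + n log n)) time. The final step consists of two minimum arborescence computations, with V∖O and V∖I respectively contracted to a root. It takes O(m + n log n) time.

Performing n − 1 searches, with the final step after each, solves the problem for every k. This completes the proof of Theorem 1.

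## 4. SUPERMODULARITY

We use Edmonds' disjoint branchings theorem [5] for two root sets, in this form. An arc set F contains disjoint sets draining O and O′, respectively, if and only if every nonempty subset of O or of O′ is left by an arc of F, and every nonempty subset of O ∩ O′ is left by two arcs of F.

The device of choosing two vertices in each sink component is taken from Schrijver's exchange argument for matching forests [16]. Here the partitions differ, which forces the destination of certain arcs. The point of the proof is that these forced choices never conflict.

*Proof of Theorem 2.* By duplicating common arcs, assume that B₁ and B₂ are disjoint. Put

S₁ = S ∩ S′,  S₂ = S ∪ S′,  X = S∖S′,  Y = S′∖S.

Apply Lemma 1 to Bᵢ and Sᵢ to obtain Mᵢ, Fᵢ⁺, Fᵢ⁻, and put Oᵢ = Sᵢ∖V(Mᵢ). We will colour the arcs of M₁ ∪ M₂ red, for use in B, or blue, for use in B′.

Let K be a sink component of (V, F₁⁺ ∪ F₂⁺), that is, a strong component left by no arc. Then K is contained in neither O₁ nor O₂. Whenever K ⊆ O₁ ∪ O₂, choose

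u_K ∈ K ∩ (O₁∖O₂)  and  v_K ∈ K ∩ (O₂∖O₁).

The vertex u_K lies in S₁, and it is the tail of an arc of M₂ but of no arc of M₁. The vertex v_K is the tail of no arc of M₂. Either it lies in S₁ and is the tail of an arc of M₁, or it lies in X ∪ Y.

Impose the following *tail conditions*.

1. An arc of M₁ and an arc of M₂ with the same tail have different colours.
2. An arc of M₂ is red if its tail is in X, and blue if its tail is in Y.
3. The arc of M₂ with tail u_K is red if v_K ∈ X, and blue if v_K ∈ Y. If v_K ∈ S₁, its colour differs from that of the arc of M₁ with tail v_K.

Each arc occurs in at most one tail condition. A condition either requires an arc of M₁ and an arc of M₂ to differ, or prescribes the colour of an arc of M₂.

Suppose that the tail conditions hold. Then the red arcs have distinct tails in S, and the blue arcs have distinct tails in S′. Let O be S minus the red tails, and let O′ be S′ minus the blue tails. Since χ(S) + χ(S′) = χ(S₁) + χ(S₂), we get

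O ∩ O′ = O₁ ∩ O₂  and  O ∪ O′ = O₁ ∪ O₂.

By condition 3, one of u_K, v_K lies in O∖O′ and the other in O′∖O. So no sink component is contained in O or in O′. Hence every nonempty subset of O or of O′ is left by an arc of F₁⁺ ∪ F₂⁺. A nonempty subset of O ∩ O′ is left by an arc of F₁⁺ and by an arc of F₂⁺. By Edmonds' theorem, F₁⁺ ∪ F₂⁺ contains disjoint sets draining O and O′.

Now reverse all arcs and replace S and S′ by their complements. This interchanges the indices 1 and 2, and the construction above yields *head conditions*. Each arc occurs in at most one head condition, and only arcs of M₁ have their colour prescribed by one. If the head conditions hold, the red arcs have distinct heads in V∖S, and the blue arcs have distinct heads in V∖S′. Moreover, F₁⁻ ∪ F₂⁻ then contains disjoint sets feeding V∖S minus the red heads and V∖S′ minus the blue heads.

By Lemma 1, a colouring that satisfies all the conditions therefore gives disjoint bibranchings B for S and B′ for S′.

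To find such a colouring, form a digraph H with node set M₁ ∪ M₂, having one arc for each requirement that two colours differ. Direct it from M₁ to M₂ for a tail condition, and from M₂ to M₁ for a head condition. Every node has indegree and outdegree at most one, so the components of H are directed paths and even directed cycles.

A node of M₂ can be entered only through its tail condition, and only that condition can prescribe its colour. The same holds for a node of M₁ and its head condition. So a prescribed colour occurs only at the first node of a path, and at most once there. Colouring each component alternately satisfies all the conditions.

The inequality for β follows, since w ≥ 0. If D is strongly connected, β is finite on all nonempty proper subsets of V. For distinct s, t ∈ V, the function −β − c is then submodular on the sets S with s ∈ S and t ∉ S. It can be evaluated by [10], and hence minimized in strongly polynomial time by [17]. Trying all pairs s, t finishes the proof. ∎

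## 5. MATCHING FORESTS

In a mixed graph, both ends of an undirected edge count as its heads. A *matching forest* is a set of edges and arcs whose underlying graph has no circuit, such that each vertex is a head of at most one element. It is *perfect* if each vertex is a head of exactly one.

Under the condition on heads, any circuit must be a directed cycle of arcs, since a circuit has as many elements as vertices. The minimum-weight perfect problem reduces to the maximum-weight problem by negating the weights and adding a large constant for each head. Thus Theorem 3 makes all three problems equivalent.

*Proof of Theorem 3.* Given D, w and c, replace each arc a = (u, v) by three elements:

- an edge a⁰ = uv of weight w(a) + c(u);
- an arc a⁺ = (v, u) of weight w(a) + c(u);
- an arc a⁻ = (u, v) of weight w(a).

Consider a perfect matching forest. Let B be the set of arcs of which it uses a copy. Let S be the set of tails of the arcs a for which it uses a⁰ or a⁺. The weight of the forest is w(B) + c(S).

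For each vertex of S, the element with that vertex as head supplies an arc of B leaving it. If this element is an edge, the arc ends in T. Following these arcs must lead to T, since the forest has no circuit. The argument for T is symmetric, so B is a bibranching for S.

Conversely, let B be an inclusionwise minimal bibranching for S. Take the picks in the proof of Lemma 1, and use a⁰, a⁺ and a⁻ for a in M, F⁺ and F⁻, respectively. Every vertex is a head exactly once, and the weight is at most w(B) + c(S).

A directed cycle cannot lie within S or within T, since picks follow shortest paths. A cycle meeting both sides would give an arc of F⁺ from S to some v ∈ T whose own pick a lies in F⁻. No other vertex picks a, and v is entered from S without it. So B∖{a} would be a bibranching, a contradiction. We therefore have a perfect matching forest, which proves the first assertion.

For the second, let (V₀, E₀, A₀) be a mixed graph with integer weights p, and put K = 1 + 2Σ|p|. Add vertices r and r′, and two vertices x_e, y_e for each e ∈ E₀. Take the following arcs:

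- each a ∈ A₀, with weight K − p(a);
- (r, v) for each v ∈ V₀, with weight K, and (r, r′), with weight 0;
- for each e = uv ∈ E₀, the arcs (x_e, y_e) and (y_e, v), with weight 2K, and (x_e, u), with weight 2K − p(e).

Set c = 2K on V₀ and c = 0 elsewhere. Apart from the terms in p, the value w(B) + c(S) is K times

Σ_{v∈V₀} (indeg_B(v) + 2|S ∩ {v}|) + Σ_{e∈E₀} (deg_B(x_e) + deg_B(y_e)).

For a bibranching B, this is at least |V₀| + 2|E₀|. Equality holds exactly when S misses V₀, each vertex of V₀ is entered once, and each x_e and y_e has degree one. For each e = uv, B then uses either (x_e, y_e) alone, or both (x_e, u) and (y_e, v). The edges of the second kind, together with B ∩ A₀, form a matching forest F.

Every matching forest F arises in this way. Use the arcs from r to r′ and to the vertices of V₀ that are not heads, and take S = {r} ∪ {x_e | e ∈ E₀} ∪ {y_e | e ∈ F ∩ E₀}. The objective value is K(|V₀| + 2|E₀|) − p(F). By the choice of K, pairs without equality are not optimal. ∎

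## 6. TWO HARD VARIANTS

*Proof of Theorem 4.* (a) Let D arise from a connected graph H by replacing each edge by two opposite arcs of weight 1. For X ≠ V we have f⁺(X) = f⁻(X) = |X|. So, for nonempty proper S, (1) gives β(S) = n − ν(S), where ν(S) is the largest size of a matching between S and T.

We use a familiar reduction from the clique problem [8] to vertex separation (cf. [12]). Given a graph G₀ and j ≥ 2, put k = j + j(j − 1)/2. Let H consist of a clique K ⊇ V(G₀) with |K| > k + j, together with one vertex for each edge of G₀, adjacent to the two ends of that edge.

If G₀ has a j-clique, its vertices and edges give a set S of size k with ν(S) ≤ j. Conversely, let |S| = k and ν(S) ≤ j. By König's theorem, some set C of at most j vertices meets all edges between S and T. The clique K∖C lies on one side, and by its size this side is T. So every vertex of S∖C represents an edge of G₀ with both ends in C. There are at least j(j − 1)/2 such vertices, so C is a j-clique of G₀.

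(b) Take an instance of three-dimensional matching [8], with triples in X × Y × Z. Start from the vertex set X ∪ Y. For each triple e = (u, v, z), add vertices x_e, y_e and arcs (x_e, y_e), (x_e, u), (y_e, v).

Require S to miss X ∪ Y. If z ∈ Z lies in d triples, require S to contain exactly d + 1 of the 2d vertices added for them.

A bibranching meets every vertex. It therefore has at most n/2 arcs exactly when it is a perfect matching with set of tails S. For each triple, a perfect matching uses either (x_e, y_e), giving one tail, or (x_e, u) and (y_e, v), giving two. The triples of the second kind cover each element of X ∪ Y once. The requirements on S say that they also cover each element of Z once. Hence some permitted S has β(S) ≤ n/2 if and only if the instance has a solution. ∎

## REFERENCES

1. M. A. Babenko, An efficient scaling algorithm for the minimum weight bibranching problem, *Algorithmica* **61** (2011), 898–922.
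2. Y. J. Chu and T. H. Liu, On the shortest arborescence of a directed graph, *Sci. Sinica* **14** (1965), 1396–1400.
3. J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, *J. Res. Nat. Bur. Standards* **69B** (1965), 125–130.
4. J. Edmonds, Optimum branchings, *J. Res. Nat. Bur. Standards* **71B** (1967), 233–240.
5. J. Edmonds, Edge-disjoint branchings, in *Combinatorial Algorithms* (R. Rustin, Ed.), Algorithmics Press, 1973, 91–96.
6. H. N. Gabow, Data structures for weighted matching and extensions to b-matching and f-factors, *ACM Trans. Algorithms* **14** (2018), Article 39.
7. H. N. Gabow, Z. Galil, T. Spencer, and R. E. Tarjan, Efficient algorithms for finding minimum spanning trees in undirected and directed graphs, *Combinatorica* **6** (1986), 109–122.
8. M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.
9. R. Giles, Optimum matching forests I–III, *Math. Programming* **22** (1982), 1–51.
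10. J. Keijsper and R. Pendavingh, An efficient algorithm for minimum-weight bibranching, *J. Combin. Theory Ser. B* **73** (1998), 130–145.
11. T. Király and Y. Yokoi, Equitable partitions into matchings and coverings in mixed graphs, arXiv:1811.07856.
12. D. Marx, Parameterized graph separation problems, *Theoret. Comput. Sci.* **351** (2006), 394–406.
13. K. Murota and K. Takazawa, Relationship of two formulations for shortest bibranchings, arXiv:1706.02029.
14. S. H. Sæther and J. A. Telle, Between treewidth and clique-width, *Algorithmica* **75** (2016), 218–253.
15. A. Schrijver, Min-max relations for directed graphs, *Ann. Discrete Math.* **16** (1982), 261–280.
16. A. Schrijver, Total dual integrality of matching forest constraints, *Combinatorica* **20** (2000), 575–588.
17. A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, *J. Combin. Theory Ser. B* **80** (2000), 346–355.
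18. K. Takazawa, Shortest bibranchings and valuated matroid intersection, *Japan J. Indust. Appl. Math.* **29** (2012), 561–573.
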